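# A short proof of greedy sparse recovery from heavy-tailed measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $s$-sparse unit vector $x\in\mathbb C^n$ can be approximated greedily from random linear measurements even if the entries of the measurement matrix have only four finite moments. Fuchs, Krahmer, and Kueng obtained this guarantee for an iterative median-of-means algorithm, which reaches the $l_2$-error $\epsilon$ with $\mathcal O(s\log(n\log\frac1\epsilon)\log\frac1\epsilon)$ measurements.**

**We give a short, self-contained proof of their theorem for complex data and with the original constants. It rests on a deterministic inequality: the median $\mu$ of $z_1,\dots,z_K\in\mathbb C$ satisfies $|\mu|^K\le\prod_k(1+|z_k|^2)$. Taking its expectation replaces the tail estimates for individual blocks, the Chernoff bound, and the reduction from complex to real data. This also closes a gap in the original treatment of the complex case.**

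## I. Introduction

Compressed sensing, initiated by Candès, Romberg, Tao, and Donoho [1], [2], asks how to reconstruct a vector $x\in\mathbb C^n$ with at most $s$ nonzero entries from

$$y=Ax,\qquad A\in\mathbb C^{m\times n},$$

when $m$ is much smaller than $n$. Throughout this note, the entries of $A$ are iid. and satisfy

$$E[A_{ji}]=0,\qquad E|A_{ji}|^2=\frac1m,\qquad E|A_{ji}|^4\le\frac{\sigma^2}{m^2}\tag{1}$$

for some $0<\sigma<\infty$. Such matrices need not have the Restricted Isometry Property, on which the usual analysis of iterative hard thresholding [3] depends. Basis pursuit can be analyzed without this property [4]. A greedy method for the model (1) is due to Fuchs, Krahmer, and Kueng [5, Theorem 5]. It repeatedly estimates the residual by a median of $K$ block means and thresholds the estimate. The estimator goes back to [6], [7], and related uses of medians in sparse recovery appear in [8], [9].

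The probabilistic core of the theorem is the passage from the variance of one block to the tail of the median. In [5], following [10], this is done by bounding the probability that a block is inaccurate, applying a Chernoff bound to the number of inaccurate blocks, and then passing to complex data. A common variant replaces the Chernoff bound by a union bound over subsets of blocks [11], [12]. Closest to our approach is the result of Larsen, Pagh, and Tětek [13, Theorem 5] that high moments of a real median are controlled by low moments of the samples; see also [14, Theorem 3.4]. They derive it by integrating tail bounds.

We obtain such a moment bound directly, and for complex samples, from a pointwise inequality. The algorithm, the variance estimate, and the thresholding induction are those of [5]. All steps are proved below, and the only tail inequality used is Markov's.

## II. Median-of-Means

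A median of $K$ real numbers is any number $u$ such that at least $K/2$ of them are $\ge u$ and at least $K/2$ of them are $\le u$. In particular, at least $\lceil K/2\rceil$ of them have absolute value $\ge|u|$. When the median is not unique, any measurable choice is allowed. As in [5], medians of complex numbers are formed separately in the real and imaginary parts, and medians of vectors are formed entry by entry.

**Lemma 1.** *Every median $\mu$ of $z_1,\dots,z_K\in\mathbb C$ satisfies*

$$|\mu|^K\le\prod_{k=1}^K\bigl(1+|z_k|^2\bigr).$$

*Proof.* Put $u=|\Re\mu|$, $v=|\Im\mu|$, and $q=\lceil K/2\rceil$. Choose sets $U,V\subseteq[K]$ of exactly $q$ indices each, with $|\Re z_k|\ge u$ on $U$ and $|\Im z_k|\ge v$ on $V$. Let $c=|U\cap V|$. Keeping only the factors in $U\cap V$, $U\setminus V$, and $V\setminus U$ gives

$$\begin{aligned}\prod_{k=1}^K(1+|z_k|^2)&\ge(1+u^2+v^2)^c\,\bigl[(1+u^2)(1+v^2)\bigr]^{q-c}\\&\ge(1+u^2+v^2)^q\ \ge\ |\mu|^K.\qquad\square\end{aligned}$$

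Each factor involves a single sample, and only through its square. For independent samples, second moments therefore suffice to bound the $K$-th moment of the median.

**Corollary 2.** *Let $w\in\mathbb C$ and $\tau,\gamma>0$. If $X_1,\dots,X_K$ are independent complex random variables with $E|X_k-w|^2\le\tau^2$, then their median $\hat\mu$ satisfies*

$$P(|\hat\mu-w|\ge\gamma)\le(2\tau/\gamma)^K.$$

*Proof.* The number $(\hat\mu-w)/\tau$ is a median of the variables $z_k=(X_k-w)/\tau$. By Lemma 1 and independence,

$$E\left|\frac{\hat\mu-w}{\tau}\right|^K\le\prod_{k=1}^K\bigl(1+E|z_k|^2\bigr)\le2^K.$$

Markov's inequality gives the claim. □

In our application, each sample is a mean over $J$ rows of $A$.

**Lemma 3.** *Let $B$ consist of $J$ rows of $A$, fix $r\in\mathbb C^n$, and set $\bar X=\frac mJB^*Br$. Then, for every $i\in[n]$,*

$$E|\bar X_i-r_i|^2\le\frac{\|r\|_2^2+(\sigma^2-1)|r_i|^2}{J}\le\frac{\sigma^2\|r\|_2^2}{J}.\tag{2}$$

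*Proof.* We have

$$\bar X_i-r_i=\frac1J\sum_{j=1}^J\sum_{t=1}^n\xi_{jt}\,r_t,\qquad \xi_{jt}:=m\overline{B_{ji}}B_{jt}-\delta_{it}.$$

The $\xi_{jt}$ are centered and pairwise orthogonal. Indeed, different rows are independent. Within a row, one of two distinct indices $t,t'$, say $t$, differs from $i$. Then $\xi_{jt}\overline{\xi_{jt'}}$ is the centered variable $B_{jt}$ times a factor independent of it.

By (1), $E|\xi_{jt}|^2=1$ for $t\ne i$, and $E|\xi_{ji}|^2\le\sigma^2-1$. In particular, $\sigma^2\ge1$. Adding the variances proves (2). □

## III. Iterative Median-of-Means Algorithm

For $z\in\mathbb C$, let $h_\gamma(z)=z$ if $|z|\ge\gamma$ and $h_\gamma(z)=0$ otherwise. On vectors, $h_\gamma$ acts entry by entry. The following procedure is Algorithm 2 of [5].

---

**Algorithm 1** Iterative median-of-means [5]

**Input:** $A$, $y=Ax$, the sparsity $s$, a rate $\alpha\in(0,1)$, and positive integers $J,K,L$ with $JKL\le m$.

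**Output:** An estimate $\hat x$ of the unit vector $x$.

1. Fix $KL$ disjoint blocks $A^{(k,l)}$ of $J$ rows each, with corresponding measurements $y^{(k,l)}$. Start from $x^{(0)}=0$.
2. In round $l=1,\dots,L$, put $\gamma_l=\alpha^l/(2\sqrt s)$ and compute

$$\begin{aligned}\bar X^{(k)}&=\tfrac mJA^{(k,l)*}\bigl(y^{(k,l)}-A^{(k,l)}x^{(l-1)}\bigr),\qquad k\in[K],\\ \hat\mu&=\operatorname{median}\{\bar X^{(1)},\dots,\bar X^{(K)}\},\\ x^{(l)}&=x^{(l-1)}+h_{\gamma_l}(\hat\mu).\end{aligned}$$

3. Return $\hat x=x^{(L)}$.

---

The normalization $m/J$ is missing from the printed listing of Algorithm 2 in [5]. It appears in Algorithm 1 of that paper and is used in its analysis, so we have restored it.

**Theorem 4** ([5, Theorem 5])**.** *Fix an $s$-sparse vector $x\in\mathbb C^n$ with $\|x\|_2=1$, and let $A$ have iid. entries satisfying (1). Let $\epsilon>0$ and $\alpha,\eta\in(0,1)$. If $m\ge JKL$ and*

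$$J\ge\frac{8e^2\sigma^2s}{\alpha^2},\qquad K\ge2\log\frac{2nL}{\eta},\qquad L\ge\frac{\log\epsilon}{\log\alpha},$$

*then Algorithm 1 achieves $\|\hat x-x\|_2<\epsilon$ with probability at least $1-\eta$.*

*Proof.* Let $S=\operatorname{supp}(x)$. Call round $l$ *successful* if $x-x^{(l)}$ is supported in $S$ and $\|x-x^{(l)}\|_2<\alpha^l$.

Condition on the blocks used before round $l$, and suppose that all earlier rounds were successful. Then $r=x-x^{(l-1)}$ is a fixed vector supported in $S$ with $\|r\|_2\le\alpha^{l-1}$; for $l=1$, it is $x$ itself. The blocks of round $l$ are independent of the earlier ones, and $\bar X^{(k)}=\frac mJA^{(k,l)*}A^{(k,l)}r$. By Lemma 3, Corollary 2 applies to each coordinate with $\tau=\sigma\alpha^{l-1}/\sqrt J$. Hence, conditionally,

$$P\bigl(\|\hat\mu-r\|_\infty\ge\gamma_l\bigr)\le n\left(\frac{16\sigma^2s}{\alpha^2J}\right)^{K/2}\le n\left(\frac2{e^2}\right)^{K/2}\le ne^{-K/2}\le\frac\eta L.$$

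Suppose instead that $\|\hat\mu-r\|_\infty<\gamma_l$. For $i\notin S$, we have $r_i=0$ and therefore $h_{\gamma_l}(\hat\mu_i)=0$. For $i\in S$,

$$|r_i-h_{\gamma_l}(\hat\mu_i)|\le|r_i-\hat\mu_i|+|\hat\mu_i-h_{\gamma_l}(\hat\mu_i)|<2\gamma_l.$$

Thus $x-x^{(l)}=r-h_{\gamma_l}(\hat\mu)$ is supported in $S$ and has norm less than $2\sqrt s\,\gamma_l=\alpha^l$. So round $l$ is successful.

Consequently, each round is the first unsuccessful one with probability at most $\eta/L$. With probability at least $1-\eta$, all rounds succeed, and then $\|\hat x-x\|_2<\alpha^L\le\epsilon$. □

**Remark 5.** The product $s\sigma^2$ can be replaced by a sum. With $L$ and the algorithm unchanged, it suffices that

$$J\ge\frac{16e\,(s+\sigma^2-1)}{\alpha^2},\qquad K\ge2\log\frac{nL}\eta.$$

To see this, use the first bound in (2) in the proof above. Put $\rho=\alpha^{l-1}$ and $\tau_i^2=(\rho^2+(\sigma^2-1)|r_i|^2)/J$. By Corollary 2, we have $|\hat\mu_i-r_i|^2<4e\tau_i^2$ for all $i$, except with conditional probability at most $ne^{-K/2}\le\eta/L$. For $i\notin S$, this bound equals $4e\rho^2/J\le\gamma_l^2$, so these entries are again set to zero. On $S$,

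$$\sum_{i\in S}|\hat\mu_i-r_i|^2<\frac{4e\,(s+\sigma^2-1)\rho^2}{J}\le s\gamma_l^2.$$

Thresholding moves the restriction of $\hat\mu$ to $S$ by at most $\sqrt s\,\gamma_l$ in norm. The new residual therefore has norm less than $2\sqrt s\,\gamma_l=\alpha^l$, and the round is successful.

## IV. Comparison of Proofs

The table lists the steps that lead from a second-moment bound to a tail bound for the median.

| Argument | Steps | Complex data |
|---|---|---|
| Original proof [5] | Chebyshev's inequality, failure indicators, multiplicative Chernoff bound, choice of its parameter | Separate case |
| Subset counting [11], [12] | Tail bound for one block, union bound over subsets, estimate of a binomial coefficient | Separate step, losing $\sqrt2$ in accuracy |
| Moments of the median [13] | Union bound over subsets, tail integration, an integral inequality, then Markov's inequality | Stated for real data |
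| This note | Lemma 1, Markov's inequality | Included without loss |

The last column matters for the theorem as stated. The complex case of [5, Lemma 1] uses an inequality of the form

$$P(|Y|+|Z|\ge\gamma)\le P(|Y|\ge\gamma)+P(|Z|\ge\gamma),$$

which fails, for instance, when $Y=Z=3\gamma/4$.

The usual remedy is to require accuracy $\gamma/\sqrt2$ in both parts. With $p=\tau^2/\gamma^2$, subset counting then gives the rate $(8p)^{K/2}$ in place of its real-valued rate $(4p)^{K/2}$. Theorem 4 allows $p=1/(2e^2)$, for which $8p>1/e$, so this estimate misses the required rate $e^{-K/2}$. One can recover the loss with a further step, dividing $\gamma^2$ between the two parts in proportion to their variances. Corollary 2 gives $(4p)^{K/2}$ for complex data directly.

## V. Conclusion

The guarantee of Fuchs, Krahmer, and Kueng holds for complex data with its original constants. It follows from a product inequality for medians, a variance computation, and their thresholding induction. Keeping the variance of each coordinate separately also reduces the sufficient block size from order $s\sigma^2$ to order $s+\sigma^2$.
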